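\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb{R}}\newcommand{\Z}{\mathbb{Z}}\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}\newcommand{\Y}{\mathcal{Y}}\newcommand{\Hh}{\mathcal{H}}
\newcommand{\dif}{\mathrm{d}}
\DeclareMathOperator{\osc}{osc}\DeclareMathOperator{\KL}{KL}\DeclareMathOperator{\sgn}{sgn}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Symmetry Breaking and a Critical Photon Flux in the Nonlinear Filtering\\ of Dissipative SPDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
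\begin{document}
\maketitle

\begin{abstract}
We determine when the nonlinear filter of a stochastic reaction-diffusion equation, observed through photon emissions, forgets its initial condition. The signal $X$ is the stationary solution of a scalar equation on $\R^d$, $d\ge1$, with a strictly dissipative Lipschitz reaction term $f$ and spatially smooth additive noise. The photons form a Cox process of intensity $Ng(X)$, where $g$ is bounded away from zero, has isolated critical points and grows at most polynomially. We prove that the filter is unstable at some flux $N$ if and only if $f$ is odd and $g$ is even about a common point. In that case there is a critical flux $0<N_c<\infty$. Below it the filter is stable. Above it the filter has long-range spatial correlations and retains exactly one bit from the infinite past. This already happens for the damped stochastic heat equation with a quadratic intensity. For a known initial state, filters computed from pixels in bounded windows converge to the exact filter uniformly in time precisely when the latter is stable. On a torus of side $R$ the sign in a symmetric model is eventually forgotten, but at sufficiently high flux not before time $\exp(cR^d)$.
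\end{abstract}

\section{Introduction}

Intracellular concentration fields are commonly described by stochastic reaction-diffusion equations such as
\begin{equation}\label{S}
\dif X(t,x)=\big(\Delta X(t,x)+f(X(t,x))\big)\dif t+\dif W(t,x).
\end{equation}
A fluorescence microscope records the times and positions of photons whose emission rate depends on $X$. Given the signal, they form a Poisson process $Y$ with intensity
\begin{equation}\label{O}
\lambda(t,x)=N\,g(X(t,x)),
\end{equation}
where $g$ is the response of the dye and $N>0$ is the \emph{photon flux}.

Szalankiewicz, Martinez-Torres and Stannat \cite{SMS} derived the filtering equations for such models on bounded domains. They also bounded the error made by grouping the photons into pixels and by observing only part of the domain. Their bounds grow exponentially with the number of photons and with the unobserved area. Their application, however, concerns recordings of giant cells, cropped to an area of interest. For long recordings of large specimens one needs to know whether the filter keeps depending on data that are remote in time or space. This is the question of \emph{filter stability}, which we answer for strictly dissipative equations on $\R^d$.

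The answer turns on a feature of the simulations in \cite{SMS}: the response used there is quadratic, so it does not see the sign of the signal. Suppose that $f'$ is bounded and strictly negative, that $W$ is a spatially mollified white noise, and that $g$ is bounded away from zero with isolated critical points (see Assumptions \ref{A1} and \ref{A2}). Call the model \emph{symmetric} if $f$ is odd and $g$ is even about the same point. In every dimension $d\ge1$ we prove the following.
\begin{enumerate}[(i)]
\item If the model is not symmetric, the filter is stable at every flux, whether or not $g$ is injective (Theorem \ref{thm:stable}).
\item If it is symmetric, there is $N_c\in(0,\infty)$ such that the filter is stable for $N<N_c$ and unstable for $N>N_c$. An unstable stationary filter is the equal mixture of two mutually singular mirror images, and its spatial correlations do not decay (Theorem \ref{thm:main}).
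\item For a known initial state, the pixel and cropping approximations of \cite{SMS} converge uniformly in time, in mean square for each observable, if and only if the filter is stable (Corollary \ref{cor:partial}).
\end{enumerate}
The signal itself has no phase transition: it forgets its past exponentially fast, and it may be linear and Gaussian. The memory in (ii) is created by conditioning on the photons.

The long-time theory of nonlinear filters goes back to Kunita \cite{Ku}. Van Handel \cite{vH} showed that filters with nondegenerate observations inherit the ergodicity of the signal; see \cite{NP} for recent quantitative work. Tong and van Handel \cite{TvH} treated infinite-dimensional signals, including SPDEs with finite-dimensional observations. Nondegeneracy fails on $\R^d$, where infinitely many photons arrive in every time interval.

The closest work is that of Rebeschini and van Handel \cite{RvH}, who discovered that filters can undergo phase transitions. In their example the signal consists of independent spins, and products of neighbouring spins are observed. They prove stability below one signal-to-noise ratio and instability above another. They attribute the instability to a symmetry of the observations and conjecture that direct observations rule it out. For translation-invariant spin systems they obtain positive results by an entropy argument, which is most complete in continuous time. We know of no earlier class of models for which symmetry was shown to be both necessary and sufficient for a transition, and of no earlier transition for the filter of an SPDE.

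Several of our tools are borrowed. Proposition \ref{prop:visible} adapts the entropy argument of \cite{RvH} to photons. The low-flux proof combines a decomposition in the style of Kalikow \cite{Ka} with the idea of information percolation \cite{AB,PW}. The contour estimate at high flux is the Peierls argument for minimum-weight decoding \cite{DKLP}; see also \cite{AMMSS}. The new link between these tools is a deterministic rigidity statement, Lemma \ref{lem:rigid}: through its quadratic covariations, the intensity determines the signal up to one isometry of $\R$. This identifies the only possible obstruction to stability. By compactness, it also supplies the local reconstructions needed at high flux.

Section \ref{sec:setting} sets up the model. Section \ref{sec:stable} treats the information that is forgotten at every flux, and Section \ref{sec:critical} establishes the critical flux. Section \ref{sec:partial} concerns partial observations and bounded domains, and lists what remains open.

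\section{Mathematical setting}\label{sec:setting}

We write $z=(t,x)\in\R^{1+d}$ and $X_t=X(t,\cdot)$. The maximum norm is $|\cdot|$, the norm of $L^2(\Prob)$ is $\|\cdot\|_2$, and $\osc_Su=\sup_Su-\inf_Su$. Constants $c,C>0$ may change from line to line.

\subsection{The signal process}

Let $\xi$ be white noise on $\R^{1+d}$, and let $\F_t$ be generated by $\xi$ up to time $t$.

\begin{assumption}\label{A1}
The noise in \eqref{S} is $\dif W(t,x)=\int\rho(x-y)\,\xi(\dif t,\dif y)$, where $\rho\in C_c^\infty(\R^d)$ is nonnegative and not identically zero. The reaction term satisfies $f\in C^1(\R)$ and $-L\le f'\le-\mu$ for some $L\ge\mu>0$.
\end{assumption}

The covariance of $W$ is $q(x)=\int\rho(x+y)\rho(y)\dif y$. The function $f$ has exactly one zero. After shifting the state variable we assume $f(0)=0$.

Put $F(u)=f(u)+Lu$, which is nondecreasing and $(L-\mu)$-Lipschitz. Let $G(t,x)=1_{t>0}e^{-Lt}p_t(x)$, where $p_t$ is the heat kernel. The stationary mild form of \eqref{S} is
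\begin{equation}\label{mild}
X=Z+G*F(X),\qquad Z=G*\dot W .
\end{equation}
We identify $k\in\Z^{1+d}$ with the cube $k+[0,1)^{1+d}$. Let $\xi_k$ be the restriction of $\xi$ to this cube and $Z_k$ its contribution to $Z$. Fix $\kappa>0$ so small that
\[
(L-\mu)\int G(z)e^{2\kappa|z|}\dif z<1,\qquad \int|\nabla G(z)|e^{2\kappa|z|}\dif z<\infty,
\]
and that
\[
M_k:=\sup_z e^{2\kappa|z-k|}\big(|Z_k|+|\nabla Z_k|+|\Delta Z_k|\big)(z)<\infty\quad\text{a.s.}
\]
The last condition can be met because $G(t,\cdot)*\rho$ and its derivatives decay exponentially in $|z|$. The $M_k$ are i.i.d., with Gaussian tails by Fernique's theorem.

The right side of \eqref{mild} is a contraction in $X$ for each of the equivalent norms $\|u\|_{(z)}=\sup_{z'}e^{-2\kappa|z'-z|}|u(z')|$. It therefore defines a causal solution map $X=\Phi(Z)$ on continuous functions, with $\Phi(0)=0$ and
\begin{equation}\label{lip}
\|\Phi(Z)-\Phi(Z')\|_{(z)}\le C\|Z-Z'\|_{(z)}\qquad\text{for all }z.
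\end{equation}
The signal $X$ is Markov in time, and its law is invariant under all translations. For $D\subset\Z^{1+d}$ and integers $r\ge0$ we define
\[
X^D=\Phi\Big(\sum_{k\in D}Z_k\Big),\qquad D(k,r)=\{k':|k'-k|\le r\},\qquad A(z)=1+\sum_kM_ke^{-\kappa|z-k|}.
\]
For $z$ in the cube $k$ we write $X^{(r)}(z)=X^{D(k,r)}(z)$. Note that $A(z')\le e^{\kappa|z-z'|}A(z)$.

\begin{lemma}\label{lem:signal}
Under Assumption \ref{A1} the following hold.
\begin{enumerate}[(i)]
\item $|X^D|\le CA$. If $D$ contains all $k$ with $|k-z|\le r$, then $|X(z)-X^D(z)|\le Ce^{-\kappa r}A(z)$.
\item $|\nabla X|+|\Delta X|+|\partial_t(X-W)|\le CA$.
\item If $z_1,\dots,z_n$ lie in distinct cubes, then $\E\exp\sum_iA(z_i)\le C^n$.
\item Almost surely the range of $X_0$ is $\R$.
\item There are a positive multiple $x_0$ of the first unit vector and $\tau,\vartheta,p>0$ such that
\[
\Prob\big(|X(t,x_0)-X(t,0)|\ge3\vartheta\ \text{ for all }t\in[0,\tau]\big)\ge2p .
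\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) follows from \eqref{lip} and $\|Z_k\|_{(z)}\le M_ke^{-2\kappa|z-k|}$.

(ii) Take $\|\cdot\|_{(z)}$ in $\nabla X=\nabla Z+\nabla G*F(X)$, and then in $\Delta X=\Delta Z+\nabla G*(F'(X)\nabla X)$. Finally, $\partial_t(X-W)=\Delta X+f(X)$.

(iii) We have $\sum_iA(z_i)=n+\sum_kw_kM_k$ with $0\le w_k\le C$ and $\sum_kw_k\le Cn$. By convexity, $\log\E e^{w_kM_k}\le Cw_k$.

(iv) Add to $\xi$ a constant $h>0$ on the cube $(-1,0)$. This Cameron--Martin shift adds $h\psi$ to $Z$, where $\psi\ge0$ and $\psi(0)>0$. Since $F$ is nondecreasing and $G\ge0$, we have $\Phi(Z+h\psi)\ge\Phi(Z)+h\psi$. Hence $X(0,0)$ is not essentially bounded above, and likewise not below. The claim follows by spatial ergodicity and continuity.

(v) Choose $x_0$ with $q(x_0)=0$. Then $X(\cdot,x_0)-X(\cdot,0)$ has positive quadratic variation by (ii), so it does not vanish identically. It is stationary and continuous, which gives the claim.
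\end{proof}

The equation on the torus of side $R\in\N$ is obtained by taking $\xi$ periodic in each spatial coordinate. Parts (i)--(iii) remain true with constants independent of $R$, provided the cubes in (iii) are distinct modulo $R$. We work on $\R^d$ unless a torus is mentioned.

\subsection{The observation process}

\begin{assumption}\label{A2}
The response satisfies $g\in C^1(\R)$ and $g\ge g_->0$. Its derivative grows at most polynomially and has finitely many zeros in each bounded interval. Given $\xi$, the observation $Y$ is a Poisson process on $\R^{1+d}$ with intensity \eqref{O}.
\end{assumption}

Let $\Y_{s,t}$ be generated by the photons in $(s,t]\times\R^d$, and put $\Y_t=\Y_{0,t}$. One can construct $Y$ from $\xi$ and an independent homogeneous Poisson process on $\R^{1+d}\times\R_+$. In particular, $(\xi,Y)$ is ergodic under the spatial translations $\Z^d$.

\begin{definition}
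With the normalization $f(0)=0$, the model is \emph{symmetric} if $f$ is odd and $g$ is even.
\end{definition}

In that case $\Phi(-Z)=-\Phi(Z)$, and $(-X,Y)$ has the law of $(X,Y)$.

\begin{example}\label{ex}
Let $\dif X=(\Delta X-X+a)\dif t+\dif W$ and $g(u)=g_-+u^2$, a quadratic response with a background rate. Both assumptions hold, and the model is symmetric exactly when $a=0$.
\end{example}

\subsection{Filter stability}

Let $\pi$ be the law of $X_0$ on $C(\R^d)$. For $\varphi\in L^2(\pi)$ we compare the filter started from $\pi$ with the filter that knows the initial state:
\[
\eta_t(\varphi)=\E[\varphi(X_t)\mid\Y_t],\qquad\bar\eta_t(\varphi)=\E[\varphi(X_t)\mid\Y_t,X_0].
\]

\begin{definition}
Following \cite{RvH}, the filter is \emph{stable} if $\|\bar\eta_t(\varphi)-\eta_t(\varphi)\|_2\to0$ as $t\to\infty$ for every $\varphi\in L^2(\pi)$.
\end{definition}

Put $\alpha_t=\|\bar\eta_t(\varphi)\|_2$ and $\beta_t=\|\eta_t(\varphi)\|_2$, so that $\|\bar\eta_t(\varphi)-\eta_t(\varphi)\|_2^2=\alpha_t^2-\beta_t^2$. By the Markov property, $\bar\eta_t(\varphi)$ is unchanged if we also condition on $\F_0$ and on the photons before time $0$. Stationarity then gives
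\begin{equation}\label{mono}
\alpha_t=\big\|\E[\varphi(X_0)\mid\Y_{-\infty,0}\vee\F_{-t}]\big\|_2\downarrow\alpha_\infty,\qquad
\beta_t=\big\|\E[\varphi(X_0)\mid\Y_{-t,0}]\big\|_2\uparrow\beta_\infty .
\end{equation}
Thus stability means that $\alpha_\infty=\beta_\infty$ for all $\varphi$. We also use
\begin{equation}\label{omega}
\omega(\varepsilon):=\|\varphi(X_\varepsilon)-\varphi(X_0)\|_2\to0\qquad(\varepsilon\to0).
\end{equation}
This holds for bounded continuous $\varphi$ by path continuity, and in general by density and stationarity.

\section{Stability up to symmetry}\label{sec:stable}

\subsection{Observables determined by the intensity}

We call $\varphi\in L^2(\pi)$ \emph{visible} if, for every $\varepsilon>0$, the variable $\varphi(X_0)$ is almost surely a measurable function of $g(X)$ on $[0,\varepsilon]\times\R^d$.

\begin{proposition}\label{prop:visible}
Under Assumptions \ref{A1} and \ref{A2}, $\alpha_\infty=\beta_\infty$ for every visible $\varphi$ and every $N>0$.
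\end{proposition}

\begin{proof}
Fix $\varepsilon,\ell>0$. For $n\ge0$ and $j\in\Z^d$ let $Y_{n,j}$ be the restriction of $Y$ to
\[
Q_{n,j}=(n\varepsilon,(n+1)\varepsilon]\times\big(\ell j+[-\ell/2,\ell/2)^d\big).
\]
Order the indices lexicographically, time first. Let $\Hh_n$ be generated by the blocks preceding $(n,0)$, so that $\Y_{n\varepsilon}\subset\Hh_n\subset\Y_{(n+1)\varepsilon}$. Writing $I$ for mutual information, we first show that
\begin{equation}\label{info}
\sum_{n\ge0}I(Y_{n,0};\F_0\mid\Hh_n)<\infty .
\end{equation}

Let $\tilde X$ be driven by $\xi$ after time $0$ and by an independent noise before. It has the law of $X$ and is independent of $\F_0$. By \eqref{lip} and the polynomial growth of $g'$, we have $\E(g(X)-g(\tilde X))^2(t,x)\le Ce^{-\kappa t}$. The relative entropy between Poisson processes of intensities $\lambda$ and $\tilde\lambda$ is at most $\int(\lambda-\tilde\lambda)^2/\tilde\lambda$. For a finite box $\Lambda\subset\Z^d$, joint convexity of relative entropy therefore gives
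\[
I\big((Y_{n,j})_{n<T,\,j\in\Lambda};\F_0\big)\le\frac N{g_-}\sum_{n<T,\,j\in\Lambda}\int_{Q_{n,j}}\E\big(g(X)-g(\tilde X)\big)^2\dif z\le CN\ell^d|\Lambda| .
\]

Expand the left side by the chain rule. After a spatial translation, the term $(n,j)$ equals $H(\mathcal A\vee\F_0)-H(\mathcal A)\ge0$. Here $\mathcal A\subset\Hh_n$ is generated by the preceding blocks with spatial index in $\Lambda-j$, and
\[
H(\mathcal A)=\E\KL\big(\mathrm{Law}(Y_{n,0}\mid\mathcal A)\,\big\|\,\text{unit rate Poisson law}\big).
\]
On $\sigma$-fields generated by $\xi$ and photons outside $Q_{n,0}$, the functional $H$ is monotone and bounded by $\E\int_{Q_{n,0}}(\lambda\log\lambda-\lambda+1)<\infty$. By martingale convergence it is continuous along increasing sequences. Hence the term $(n,j)$ tends to $I(Y_{n,0};\F_0\mid\Hh_n)$ as the distance from $j$ to $\Lambda^c$ grows. Dividing by $|\Lambda|$, and letting $\Lambda\uparrow\Z^d$ and then $T\to\infty$, proves \eqref{info}.

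For a random variable $\Psi$ let $\Psi_n$ be its shift by time $n\varepsilon$. By \eqref{info} and Pinsker's inequality,
\begin{equation}\label{pred}
\big\|\E[\Psi_n\mid\Hh_n\vee\F_0]-\E[\Psi_n\mid\Hh_n]\big\|_2\to0
\end{equation}
whenever $\Psi$ is a bounded function of $Y_{0,0}$. Take $\Psi=\prod_{z\in Y_{0,0}}(1-h(z))$ with $0\le h\le1$. Since $Y_{n,0}$ is independent of $\Hh_n$ given $\xi$, \eqref{pred} also holds for $\Psi=\exp(-\int_{Q_{0,0}}h\lambda)$. By uniqueness of Laplace transforms, these variables span a dense subspace of the square integrable functions of $\lambda|_{Q_{0,0}}$. So \eqref{pred} holds for all such functions.

Given $\varepsilon$, visibility lets us choose $\ell$ and such a function $\Psi$ with $\|\varphi(X_0)-\Psi\|_2\le\varepsilon$. Then, as $n\to\infty$,
\begin{align*}
\alpha_{n\varepsilon}&\le\big\|\E[\varphi(X_{n\varepsilon})\mid\Hh_n\vee\F_0]\big\|_2
\le\big\|\E[\varphi(X_{n\varepsilon})\mid\Hh_n]\big\|_2+2\varepsilon+o(1)\\
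&\le\big\|\E[\varphi(X_{n\varepsilon})\mid\Y_{(n+1)\varepsilon}]\big\|_2+2\varepsilon+o(1)
\le\beta_{(n+1)\varepsilon}+\omega(\varepsilon)+2\varepsilon+o(1).
\end{align*}
Let $n\to\infty$ and then $\varepsilon\to0$, using \eqref{mono} and \eqref{omega}.
\end{proof}

\subsection{Recovering the signal from the intensity}

Let $B=[t_0,t_1]\times K$, where $K\subset\R^d$ is a closed cube. A function $u\in C(B)$ has \emph{covariation $q$} if, for all rational $x,y\in K$ and all $t$,
\[
[u(\cdot,x),u(\cdot,y)]_t=q(x-y)(t-t_0),
\]
where the bracket is the limit along the dyadic partitions of $[t_0,t_1]$. This property is unchanged by adding a function that is Lipschitz in time. We call $u$ \emph{regular} if, in addition, none of the functions $u(t,\cdot)$ is constant.

\begin{lemma}\label{lem:rigid}
Let $g$ satisfy Assumption \ref{A2}. If $u,\tilde u\in C(B)$ are regular and $g(u)=g(\tilde u)$, then $\tilde u=su+a$ for some $s\in\{-1,1\}$ and $a\in\R$.
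\end{lemma}

\begin{proof}
By the pathwise chain rule \cite{Fo}, the bracket of $g(u(\cdot,x))$ and $g(u(\cdot,y))$ has derivative $q(x-y)g'(u(t,x))g'(u(t,y))$. Choose $r_0>0$ such that $q(x)>0$ for $|x|<r_0$. By continuity,
\begin{equation}\label{cov}
g'(u(t,x))g'(u(t,y))=g'(\tilde u(t,x))g'(\tilde u(t,y))\qquad\text{for all }t\text{ and }|x-y|<r_0 .
\end{equation}
In particular $|g'(u)|=|g'(\tilde u)|$. On the relatively open set $O=\{g'(u)\ne0\}$, the function $s=g'(\tilde u)/g'(u)$ is therefore locally constant with values $\pm1$.

We show that $s$ is constant. Fix a finite $r_0/3$-net of rational points in $K$. For $x$ in the net, the closed set $\{t:(t,x)\notin O\}$ contains no interval. Otherwise $u(\cdot,x)$ would be constant on that interval, because the critical points of $g$ are isolated, and its quadratic variation would vanish there. So the whole net lies in $O$ for all $t$ in a dense set $\mathcal T$ of times. For $t\in\mathcal T$, \eqref{cov} shows that $s(t,\cdot)$ takes a single value $s(t)$.

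Now let $t$ be arbitrary. The range of $u(t,\cdot)$ is a nondegenerate interval, so $(t,x)\in O$ for some $x$. As $s$ is constant near $(t,x)$, the value $s(t')$ is the same for all $t'\in\mathcal T$ near $t$. By connectedness it is the same for all $t'\in\mathcal T$. By density, $s$ is constant on $O$.

On a small connected neighbourhood of a point of $O$ we have $\tilde u=h(u)$, where $h$ is $g$ followed by a local inverse of $g$. There $h'(u)=g'(u)/g'(\tilde u)=s$, so $\tilde u-su$ is locally constant on $O$. Outside $O$, both $u$ and $\tilde u$ take values in the countable set of critical points of $g$. The continuous function $\tilde u-su$ thus has countable range, and is constant.
\end{proof}

\begin{theorem}\label{thm:stable}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $N>0$.
\begin{enumerate}[(i)]
\item If the model is not symmetric, the filter is stable.
\item If it is symmetric, then $\|\bar\eta_t(\varphi)-\eta_t(\varphi)\|_2\to0$ for every even $\varphi\in L^2(\pi)$.
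\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$ and restrict all fields to $[0,\varepsilon]\times\R^d$. Let $X'$ be a conditionally independent copy of $X$ given $g(X)$. By Lemma \ref{lem:signal}(ii), both fields almost surely have covariation $q$. By Lemma \ref{lem:signal}(v) and spatial ergodicity, both are regular on $[0,\varepsilon]\times[-n,n]^d$ for all large $n$. Lemma \ref{lem:rigid} gives $X'=sX+a$ with random $s$ and $a$.

By the ergodic theorem, the empirical distributions of the spatial translates of $X$, and those of $X'$, converge weakly to the law of $X$. So almost surely the map $u\mapsto su+a$ preserves this law. Taking means gives $a=(1-s)m$, where $m=\E X(0,0)$. Hence $X'=X$ or $X'=2m-X$.

Suppose the second case has positive probability. Since $g(X')=g(X)$, Lemma \ref{lem:signal}(iv) shows that $g(2m-u)=g(u)$ for all $u$. Moreover $2m-X$ has the law of $X$. Therefore
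\[
U(t,x)-\int_0^t\big(\Delta U+f(U)\big)(t',x)\dif t'
\]
is a martingale in the filtration of $X$, both for $U=X$ and for $U=2m-X$. The sum of these two martingales is continuous and of finite variation, hence constant. It follows that $f(X)+f(2m-X)=0$, and so $f(2m-u)=-f(u)$ for all $u$. In particular $f(m)=0$. Thus $m=0$ and the model is symmetric.

Consequently $X'=X$ in case (i), and $X'=\pm X$ in case (ii). A variable that agrees with its conditionally independent copy is measurable with respect to the conditioning. So every $\varphi$ is visible in case (i), and every even $\varphi$ is visible in case (ii). Proposition \ref{prop:visible} completes the proof.
\end{proof}

\section{The critical flux}\label{sec:critical}

Throughout this section Assumptions \ref{A1} and \ref{A2} hold and the model is symmetric. Then $\eta_t(\varphi)=0$ for odd $\varphi$. By Theorem \ref{thm:stable}(ii),
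\begin{equation}\label{crit}
\text{the filter is stable if and only if }\alpha_\infty=0\text{ for every odd }\varphi .
\end{equation}
It suffices to test \emph{local} odd $\varphi$, meaning those that are Lipschitz for the supremum norm on some compact set. These are dense among the odd elements of $L^2(\pi)$.

\subsection{Low flux}

\begin{proposition}\label{prop:low}
Let the model be symmetric, and let $\varphi$ be odd and local.
\begin{enumerate}[(i)]
\item There are $N_0,c>0$, independent of $\varphi$, such that $\alpha_t\le C_\varphi e^{-ct}$ for $N\le N_0$. The same bound holds on every torus.
\item If only the photons in a bounded spatial window are observed, or if the domain is a torus, then $\alpha_t\to0$ for every $N$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\xi_k=\sigma_k\bar\xi_k$, where $\bar\xi$ is a white noise and the $\sigma_k$ are independent uniform signs, independent of $\bar\xi$. The field $A$ depends only on $\bar\xi$. We condition on $\bar\xi$ and split the intensity into nonnegative pieces, each depending on finitely many signs.

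\emph{Decomposition of the intensity.} On the cube $k$ let $g_r=g(X^{(r)})$. This is an even function of the signs in $D(k,r)$, and $g_r\to g(X)$. By Lemma \ref{lem:signal}(i) there is an exponent $\nu$ such that, with $H_k=CA(k)^\nu\ge1$,
\[
g_-\le g_r\le H_k,\qquad|g_r-g_{r-1}|\le H_ke^{-\kappa r}.
\]
Let $r_k$ be the least $r\ge0$ with $H_k\sum_{i>r}e^{-\kappa i}\le g_-$. Define
\[
\lambda_{k,r}=\begin{cases}0,&r<r_k,\\ g_r-H_k\sum_{i>r}e^{-\kappa i},&r=r_k,\\ g_r-g_{r-1}+H_ke^{-\kappa r},&r>r_k.\end{cases}
\]
Then $\sum_r\lambda_{k,r}=g(X)$ on the cube $k$, and $\lambda_{k,r}$ is an even function of the signs in $D(k,r)$. Minimality of $r_k$ gives $1\le CH_ke^{-\kappa r_k}$, so
\[
0\le\lambda_{k,r}\le\Lambda_{k,r}:=CH_k^2e^{-\kappa r}.
\]
We may therefore generate $Y$ as follows. For each pair $(k,r)$ place a Poisson process of \emph{candidates} of intensity $N\Lambda_{k,r}$ in the cube $k$, and accept each candidate with probability $\lambda_{k,r}/\Lambda_{k,r}$. The candidates are independent of the signs.

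\emph{Reduction to percolation.} Call $(k,r)$ \emph{active} if it has a candidate, and in that case join all cubes of $D(k,r)$ to one another. Let $\mathcal R$ be generated by $\bar\xi$, by the labelled candidates and their acceptance marks, and by the signs at negative times. Then $\mathcal R\supset\Y_t\vee\F_0$.

Put $D_t=D((\lfloor t\rfloor,0),\lfloor t/2\rfloor)$ and $\varphi_t=\varphi(X^{D_t}_t)$. By Lemma \ref{lem:signal}, $\|\varphi(X_t)-\varphi_t\|_2\le C_\varphi e^{-\kappa t/2}$ and $\E\varphi_t^4\le C_\varphi$. Let $E_t$ be the event that a cluster meeting $D_t$ contains a cube at negative time. Outside $E_t$, flip all signs in the clusters that meet $D_t$. Given $\bar\xi$ and the candidates, this preserves the law of the signs, the acceptance probability of every candidate, and the signs at negative times. It turns $\varphi_t$ into $-\varphi_t$. Hence $\E[\varphi_t\mid\mathcal R]=0$ outside $E_t$, and
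\begin{equation}\label{perc}
\alpha_t\le C_\varphi\big(e^{-\kappa t/2}+\Prob(E_t)^{1/4}\big).
\end{equation}

\emph{Proof of (i).} Suppose the cluster of a cube $k_0$ reaches distance $\ell\ge1$. Keep only the largest active radius at each centre, and take a shortest connecting chain. This gives active pairs $(k_1,\ell_1),\dots,(k_n,\ell_n)$ with distinct centres such that
\[
|k_1-k_0|\le\ell_1,\qquad|k_{i+1}-k_i|\le\ell_i+\ell_{i+1},\qquad2\sum_i\ell_i\ge\ell .
\]
For given radii there are at most $\prod_i(2\ell_i+1)^{2d+2}$ choices of centres. By Lemma \ref{lem:signal}(iii), each choice is active with probability at most $\E\prod_iN\Lambda_{k_i,\ell_i}\le(CN)^ne^{-\kappa\sum\ell_i}$. The total probability is thus at most
\[
e^{-\kappa\ell/4}\sum_{n\ge1}\Big(CN\sum_{r\ge0}(2r+1)^{2d+2}e^{-\kappa r/2}\Big)^n,
\]
which is at most $e^{-\kappa\ell/4}$ for small $N$. Summing over $k_0\in D_t$ gives $\Prob(E_t)\le Ce^{-ct}$. On a torus the same count applies modulo the period.

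\emph{Proof of (ii).} Now candidates are needed only in finitely many columns of cubes. Call an integer time a \emph{cut} if no active set $D(k,r)$ contains cubes on both sides of it. Given $\bar\xi$, the number of candidates preventing a given cut is Poisson distributed. Its unconditional mean is at most $CN\sum_r(2r+1)e^{-\kappa r}<\infty$, where $C$ depends on the number of columns. So cuts have positive probability, and by ergodicity in time $[0,t/2-1]$ contains one with probability tending to $1$. Hence $\Prob(E_t)\to0$, and \eqref{perc} applies.
\end{proof}

\subsection{High flux}

We first reconstruct the signal on space-time blocks, up to a sign and an additive constant. We then align the signs of different blocks.

Let $x_0,\tau,\vartheta,p$ be as in Lemma \ref{lem:signal}(v). By part (i) of that lemma, for all large $r$, every $y$ and every interval $J$ of length $\tau$,
\begin{equation}\label{pr}
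\Prob\big(|X^{(r)}(t,y+x_0)-X^{(r)}(t,y)|\ge2\vartheta\ \text{ for all }t\in J\big)\ge p .
\end{equation}
For $v=(n,j)\in\N_0\times\Z^d$ define
\[
K_v=r^2j+[0,r^2]^d,\qquad S_v=\{nr\}\times K_v,\qquad B_v=[nr,(n+1)r]\times\big(r^2j+[0,2r^2]^d\big).
\]
If $v'$ arises from $v$ by increasing one coordinate by $1$, then $S_{v'}\subset B_v\cap B_{v'}$. On a large torus we use only $j\in\{0,\dots,\lfloor R/r^2\rfloor-5\}^d$. The noise near these blocks then has the same law as on $\R^d$, and \eqref{pr} still holds.

\begin{lemma}\label{lem:block}
For every $\varepsilon>0$ there are $r$ satisfying \eqref{pr} and $N_1<\infty$ with the following property, on $\R^d$ and on all large tori. For $N\ge N_1$ there are functions $\hat X_v\in C(B_v)$, computed from the photons in $B_v$, and a random set of \emph{good} sites such that:
\begin{enumerate}[(a)]
\item if $v$ is good, then $\osc_{S_v}X\ge\vartheta$, $|X-X^{(r)}|\le\vartheta/4$ on $B_v$, and $\osc_{B_v}(\hat X_v-sX)\le\vartheta/4$ for some sign $s$;
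\item $\Prob(\text{no site of }\mathcal S\text{ is good})\le\varepsilon^{|\mathcal S|}$ for every finite set $\mathcal S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a small $\delta>0$. A site will be good if it satisfies four conditions. We arrange that, on any set $\mathcal S'$ of sites at mutual distance at least $5$, each condition fails throughout $\mathcal S'$ with probability at most $\delta^{|\mathcal S'|}$.

\emph{(G1) $A\le r$ on $B_v$.} A union bound over the unit cubes of each block, together with Lemma \ref{lem:signal}(iii), gives the bound $(Cr^{2d+1}e^{-cr})^{|\mathcal S'|}$. This suffices for large $r$. For large $r$, (G1) also implies $|X-X^{(r)}|\le Cre^{-\kappa r}\le\vartheta/4$ on $B_v$.

\emph{(G2) $\osc_{K_v}X^{(r)}(t,\cdot)\ge2\vartheta$ for all $t\in[nr,(n+1)r]$.} Cover this time interval by $\lceil r/\tau\rceil$ intervals of length $\tau$. In each, use \eqref{pr} at $\lceil r/4\rceil$ points of $K_v$ spaced $3r$ apart. These events are independent for large $r$. So (G2) fails with probability at most $\lceil r/\tau\rceil(1-p)^{r/4}\le\delta$. It depends only on the noise within distance $r+1$ of $B_v$, which gives independence over $\mathcal S'$. We now fix $r$.

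\emph{(G3) The function $W(t,x)-W(nr,x)$ on $B_v$, translated to $B_0$, lies in $\mathcal W$.} Here $\mathcal W\subset C(B_0)$ is a compact set of functions with covariation $q$, chosen by inner regularity so that (G3) has probability at least $1-\delta$. These events are also independent over $\mathcal S'$.

Let $\mathcal K$ be the set of $u\in C(B_0)$ with the following properties: $|u|\le Cr$; $u$ is $Cr$-Lipschitz in space; $u-w$ is $Cr$-Lipschitz in time for some $w\in\mathcal W$; and $\osc_{K_0}u(t,\cdot)\ge\vartheta$ for every $t$. By the Arzel\`a--Ascoli theorem $\mathcal K$ is compact, and all its elements are regular. By Lemma \ref{lem:signal}, (G1)--(G3) imply that the translate of $X|_{B_v}$ lies in $\mathcal K$. Lemma \ref{lem:rigid} and compactness yield $\gamma>0$ such that, for $u,\tilde u\in\mathcal K$,
\begin{equation}\label{inverse}
\|g(u)-g(\tilde u)\|_\infty\le2\gamma\quad\Longrightarrow\quad\min_{s=\pm1}\osc_{B_0}(\tilde u-su)\le\vartheta/4 .
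\end{equation}

Partition $B_0$ into cells on which every $g(u)$, $u\in\mathcal K$, oscillates by at most $\gamma/2$, and translate this partition to $B_v$. On each cell let $\hat g_v$ be the photon count divided by $N$ times the volume. Let $\hat X_v$ minimize $\|g(u)-\hat g_v\|_\infty$ over the translate of $\mathcal K$. There are countably many possible $\hat g_v$, so this choice is measurable.

\emph{(G4) If (G1)--(G3) hold, then $\|\hat g_v-g(X)\|_\infty\le\gamma$ on $B_v$.} Given $\xi$, these events are independent over $\mathcal S'$. By Chebyshev's inequality each fails with conditional probability at most $C/N$, which is at most $\delta$ for $N\ge N_1$.

The four conditions and \eqref{inverse} give (a). Every $\mathcal S$ contains a separated subset $\mathcal S'$ with $|\mathcal S'|\ge9^{-d-1}|\mathcal S|$. If no site of $\mathcal S'$ is good, assign to each a condition that fails there. One condition is then assigned to at least a quarter of the sites. The probability is therefore at most $(4\delta^{1/4})^{|\mathcal S'|}$, which gives (b) for small $\delta$.
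\end{proof}

We measure the memory of the filter by the size of its posterior mean,
\[
m_t=\big\|\E[X(t,0)\mid\Y_t,X_0]\big\|_2 .
\]

\begin{proposition}\label{prop:high}
There are $N_1,c>0$ such that $m_t\ge c$ for all $N\ge N_1$ and $t\ge0$. On tori of sufficiently large side $R$, the same holds for $t\le\exp(cR^d)$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:block} with a small $\varepsilon$, to be fixed below. Put $\sgn_S(u,u')=1$ if $\osc_S(u-u')\le\osc_S(u+u')$, and $\sgn_S(u,u')=-1$ otherwise. For neighbouring sites $v,v'$, with $v'$ the larger one, define
\[
s_v=\sgn_{S_v}(\hat X_v,X),\qquad J_{vv'}=\sgn_{S_{v'}}(\hat X_v,\hat X_{v'}).
\]
At a good site, $s_v$ is the sign in Lemma \ref{lem:block}(a). If both sites are good, then on $S_{v'}$ the function $\hat X_v-s_vs_{v'}\hat X_{v'}$ has oscillation at most $\vartheta/2$, while $\hat X_v+s_vs_{v'}\hat X_{v'}$ has oscillation at least $3\vartheta/2$. Hence $J_{vv'}=s_vs_{v'}$. Call an edge \emph{wrong} if this identity fails.

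\emph{The decoder.} Take a self-avoiding lattice path $j_1=0,j_2,\dots,j_w$. Regard $\{0,\dots,n\}\times\{j_1,\dots,j_w\}$ as a planar rectangular grid, with rows indexed by time. Put $t=(n+1)r$ and $v_*=(n,0)$. All $J_{vv'}$ on this grid, and all $s_v$ in row $0$, are determined by $\Y_t$ and $X_0$. Among the sign configurations that agree with $s$ in row $0$, let $\hat s$ minimize the number of edges with $\hat s_v\hat s_{v'}\ne J_{vv'}$.

Suppose $\hat s_{v_*}\ne s_{v_*}$. Let $\mathcal C$ be the component of $\{\hat s\ne s\}$ containing $v_*$, and let $\mathcal O$ be the component of the complement of $\mathcal C$ containing row $0$. Both $\mathcal O$ and $\mathcal O^c$ are connected. So the set $\Gamma$ of edges between them is dual to a self-avoiding path or loop. On $\Gamma$ we have $\hat s_v\hat s_{v'}=-s_vs_{v'}$. Flipping $\hat s$ on $\mathcal O^c$ cannot improve it, so at least half of the edges of $\Gamma$ are wrong. If $|\Gamma|=\ell$, then at least $\ell/8$ of their at most $2\ell$ endpoints are not good. For a fixed $\Gamma$ this has probability at most $(4\varepsilon^{1/8})^\ell$.

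Each column that meets $\mathcal O^c$ contains an edge of $\Gamma$. If $\ell<w$, it follows that no row lies entirely in $\mathcal O^c$, so each row that meets $\mathcal O^c$ contains an edge of $\Gamma$ too. Then $\Gamma$ lies within distance $\ell$ of $v_*$, and there are at most $C\ell^23^\ell$ choices. If $\ell\ge w$, there are at most $C(n+1)\ell3^\ell$ choices. Let $E$ be the event that $\hat s_{v_*}\ne s_{v_*}$ or that $v_*$ is not good. For small $\varepsilon$, summation over $\ell$ gives
\begin{equation}\label{peierls}
\Prob(E)\le C\varepsilon^{1/8}\big(1+ne^{-w}\big)
\end{equation}
with an absolute constant $C$.

\emph{The posterior mean.} Put
\[
U=X(t,x_0)-X(t,0),\qquad\hat U=\hat s_{v_*}\big(\hat X_{v_*}(t,x_0)-\hat X_{v_*}(t,0)\big),\qquad\zeta=\mathrm{sign}(\hat U)\,1_{\{|\hat U|\ge\vartheta\}}.
\]
Outside $E$ we have $|\hat U-U|\le\vartheta/4$, and so $\zeta U\ge0$. If in addition $|X^{(r)}(t,x_0)-X^{(r)}(t,0)|\ge2\vartheta$, then $|U|\ge3\vartheta/2$ and $\zeta U\ge\vartheta$. The variable $\zeta$ is determined by $\Y_t$ and $X_0$. By translation invariance and \eqref{pr},
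\[
2m_t\ge\E[\zeta U]\ge\vartheta\big(p-\Prob(E)\big)-\|U\|_2\,\Prob(E)^{1/2}.
\]
The constants $\vartheta$ and $p$ and the bound on $\|U\|_2$ do not depend on $\varepsilon$. By \eqref{peierls} we can thus fix $\varepsilon$ such that $m_t\ge\vartheta p/4$ whenever $n\le e^w$.

On $\R^d$ the width $w$ is arbitrary. On a large torus, a path winding through all admissible $j$ has $w\ge cR^d$. Since $m_t$ is nonincreasing by \eqref{mono}, both assertions follow.
\end{proof}

\begin{remark}
Neither Lemma \ref{lem:rigid} nor this subsection uses $g_->0$. For odd $f$, the filter is therefore also unstable at high flux for the purely quadratic response $g(u)=u^2$. The decoder uses the photons only through their counts in a fixed grid of pixels and frames.
\end{remark}

\subsection{The phase transition}

By \eqref{mono} and martingale convergence, the two filters, started in the remote past, converge to
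\[
\eta=\mathrm{Law}(X_0\mid\Y_{-\infty,0}),\qquad\eta^+=\mathrm{Law}(X_0\mid\mathcal G),\qquad\mathcal G=\bigcap_{t>0}\big(\Y_{-\infty,0}\vee\F_{-t}\big).
\]
Let $\eta^-$ be the image of $\eta^+$ under $u\mapsto-u$, and write $\varphi^j(u)=\varphi(u(\cdot+j))$.

\begin{theorem}\label{thm:main}
Let $d\ge1$, let Assumptions \ref{A1} and \ref{A2} hold, and let the model be symmetric.
\begin{enumerate}[(i)]
\item There is $N_c\in(0,\infty)$ such that the filter is stable for $N<N_c$ and unstable for $N>N_c$.
\item At every flux, $\eta=\frac12(\eta^++\eta^-)$ almost surely. If the filter is stable, then $\eta^+=\eta^-=\eta$. If it is unstable, then almost surely $\eta^+$ and $\eta^-$ are mutually singular and
\[
\KL(\eta^+\|\eta)=\log2 .
\]
\item If the filter is unstable, there is a bounded odd local $\varphi$ with
\[
\limsup_{|j|\to\infty}\E\big[\mathrm{Cov}_\eta(\varphi,\varphi^j)^2\big]>0 .
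\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Independent thinning turns the observation at flux $N$ into the observation at any smaller flux. So $\alpha_\infty$ is nondecreasing in $N$ for each $\varphi$. By \eqref{crit}, stability at one flux therefore implies stability at every smaller flux. Let $N_c$ be the supremum of the stable fluxes. Propositions \ref{prop:low} and \ref{prop:high} give $N_0\le N_c\le N_1$.

(ii) By Theorem \ref{thm:stable}(ii), $\eta$ and $\eta^+$ agree on even functions. Since $\eta$ is symmetric, $\eta=\frac12(\eta^++\eta^-)$. In the stable case they agree on all functions.

In the unstable case choose a bounded odd local $\varphi$ with $b:=\E[\eta^+(\varphi)^2]>0$. The $\sigma$-field $\mathcal G$ is invariant under spatial translations. With $\Lambda_n=\{-n,\dots,n\}^d$, the ergodic theorem gives
\[
\frac1{|\Lambda_n|}\sum_{j\in\Lambda_n}\eta^+(\varphi^j)\,\varphi^j(u)\to b
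\]
almost surely for $u=X_0$. Conditioning on $\mathcal G$, we see that almost surely this convergence holds for $\eta^+$-almost every $u$. For $\eta^-$-almost every $u$ the limit is then $-b$. So the two measures are singular, and $\dif\eta^+/\dif\eta=2$ holds $\eta^+$-almost everywhere.

(iii) Given $\mathcal G$, draw $u$ and $u'$ independently from $\eta^+$. The average of $\varphi^j(u)\varphi^j(u')$ over $\Lambda_n$ has mean $b$. Its second moment is therefore at least $b^2$, that is,
\[
\frac1{|\Lambda_n|^2}\sum_{i,j\in\Lambda_n}\E\big[\eta^+(\varphi^i\varphi^j)^2\big]\ge b^2 .
\]
Since $\varphi^i\varphi^j$ is even and $\eta(\varphi^i)=0$, we have $\eta^+(\varphi^i\varphi^j)=\mathrm{Cov}_\eta(\varphi^i,\varphi^j)$. The claim follows by translation invariance.
\end{proof}

Theorems \ref{thm:stable} and \ref{thm:main} together show that, under Assumptions \ref{A1} and \ref{A2}, symmetry is necessary and sufficient for a phase transition. In Example \ref{ex} there is a critical flux when $a=0$, and the filter is stable at every flux when $a\ne0$.

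\section{Partial observations and bounded domains}\label{sec:partial}

\subsection{Time-uniform consistency}

We return to the approximations of \cite{SMS}. Let $\Y^M_t$ be generated by the counting processes, on $(0,t]$, of the dyadic pixels of side $2^{-M}$ in the window $[-M,M)^d$. Put $\bar\eta^M_t(\varphi)=\E[\varphi(X_t)\mid\Y^M_t,X_0]$.

\begin{corollary}\label{cor:partial}
Under Assumptions \ref{A1} and \ref{A2},
\[
\lim_{M\to\infty}\sup_{t\ge0}\|\bar\eta_t^M(\varphi)-\bar\eta_t(\varphi)\|_2=0\qquad\text{for all }\varphi\in L^2(\pi)
\]
if and only if the filter is stable. In particular, this holds at every flux if the model is not symmetric. For a symmetric model it holds for $N<N_c$ and fails for $N>N_c$.
\end{corollary}

\begin{proof}
Define $\alpha^M_t$ and $\beta^M_t$ with $\Y^M$ in place of $\Y$. They are monotone in $t$ as in \eqref{mono}, and they increase to $\alpha_t$ and $\beta_t$ as $M\to\infty$. The squared error equals $\alpha_t^2-(\alpha_t^M)^2$. Moreover,
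\[
\alpha^M_t\ge\alpha^M_{t+\varepsilon}\ge\big\|\E[\varphi(X_t)\mid\Y^M_{t+\varepsilon},X_0]\big\|_2-\omega(\varepsilon)\ge\alpha_t^M-\omega(\varepsilon).
\]
So the functions $\alpha^M$ are equicontinuous, and the error tends to $0$ uniformly on each interval $[0,T]$.

For $t\ge T$ the squared error is at most $\alpha_T^2-(\beta_T^M)^2$. If the filter is stable, this tends to $0$ as $M\to\infty$ and then $T\to\infty$.

If the filter is unstable, the model is symmetric and $\alpha_\infty>0$ for some odd local $\varphi$. By Proposition \ref{prop:low}(ii), $\alpha_t^M\to0$ as $t\to\infty$ for each $M$. The supremum of the error is then at least $\alpha_\infty$ for every $M$.
\end{proof}

\subsection{Memory time on a torus}

On a torus the transition shows in the time needed to forget the sign. Propositions \ref{prop:low} and \ref{prop:high}, applied to $\varphi(u)=u(0)$, give the following.

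\begin{corollary}
Consider a symmetric model satisfying Assumptions \ref{A1} and \ref{A2} on the torus of side $R$. Then $m_t\to0$ as $t\to\infty$ at every flux. Moreover, there are $N_0,N_1,c,C>0$, independent of $R$, such that for all large $R$
\[
m_t\le Ce^{-ct}\quad\text{if }N\le N_0,\qquad\qquad m_t\ge c\quad\text{if }N\ge N_1\text{ and }t\le\exp(cR^d).
\]
\end{corollary}

\subsection{Outlook}

We do not determine whether the filter is stable at $N=N_c$. We obtain a rate of forgetting only for odd observables and $N\le N_0$. Assumption \ref{A1} excludes bistable reaction terms and systems with a hidden component, and hence the FitzHugh--Nagumo model simulated in \cite{SMS}. For scalar bistable equations, the missing ingredient is a substitute for the locality estimates \eqref{lip} and Lemma \ref{lem:signal}. Systems can also have continuous symmetries, for which we expect the answer to depend on the dimension.

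\end{document}
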